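\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,mathtools,amsthm,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PPT}{\operatorname{PPT}}
\newcommand{\LOCC}{\operatorname{LOCC}}
\allowdisplaybreaks

\begin{document}

\title{Privacy Capacity under PPT Measurements and its Separation from LOCC}
\author{Claude}
\date{Autonomous unpublished manuscript}
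\maketitle

\begin{abstract}
When the adversary's measurements are restricted, a quantum mechanism can be private and still preserve its input. Privacy against local operations and classical communication (LOCC) is usually certified through positive-partial-transpose (PPT) measurements, for which the measured hockey-stick divergence is a semi-definite program. We study how much data can be protected in this way. Two shares of $n$ qubits can carry $n-O(1)$ bits with pure privacy against LOCC. We prove that the corresponding capacity against PPT measurements lies strictly between zero and one bit per pair of qubits. The lower bound, $\log_2(4/3)$, comes from linear codes on Werner states. The upper bound assumes no structure of the code states, and it tolerates exponentially small privacy failure and decoding error. Consequently, the PPT relaxation cannot certify any mechanism that achieves the LOCC capacity, although the two classes have the same optimal data-hiding ratio for a single bit. Lastly, we obtain pure pufferfish privacy for arbitrary quantum data with constant overhead.
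\end{abstract}

\section{Introduction}

A privacy mechanism has to conceal its input from an adversary and keep it useful for a legitimate receiver. In quantum differential privacy~\cite{ZY17,HRF23} the adversary can perform every measurement, and the two aims are in direct conflict. If a mechanism is $\varepsilon$-locally private, nobody can identify one of $K$ equally likely inputs with probability above $e^\varepsilon/K$; see~\cite{NBL26} for optimal trade-offs. Quantum pufferfish privacy (QPP)~\cite{NGW24} avoids this conflict by letting the designer restrict the adversary, for example to local operations and classical communication (LOCC) on two shares of the output.

However, LOCC measurements are hard to optimize over, and it is customary to replace them by positive-partial-transpose (PPT) measurements. This is a standard method of proof in quantum data hiding~\cite{DLT02,MWW09,ML25,ABL26}. Nuradha, Singh, and Wilde~\cite{NSW25} turned it into an auditing procedure for QPP. They showed that the measured hockey-stick divergence gives the optimal privacy parameters, and that its PPT version is a semi-definite program (SDP). For Werner and isotropic states, they found that the relaxation loses nothing. The optimal data-hiding ratios of the two classes, which concern one hidden bit, also have the same order~\cite{MWW09,LPW18}, and Li recently proved that they are equal~\cite{Li26}.

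Much less is known about protecting many bits. Against LOCC, random constructions hide asymptotically one bit per pair of qubits~\cite{HLSW04}. The PPT analysis in~\cite{DLT02} uses on the order of $k^2$ qubits for $k$ bits. Aubrun and Lancien~\cite{AL15} showed that random states are easily distinguished by PPT measurements. That result does not limit a designer, who is free to use structured states.

In this paper, we ask whether the largest amount of data that can be kept private is the same under PPT and LOCC measurements. Our main result is that it is not. With two shares of dimension $d$, there are $\Omega(d)$ orthogonal states with pure privacy under LOCC. We prove that there are at most $O(d^{1-c})$ under PPT measurements, where $c>0$ is a universal constant. A polynomial gap persists when the privacy failure $\delta$ and the decoding error are polynomially small in $d$. The proof rests on a dimension-free inequality, obtained from a test on three copies, that limits how well a positive operator can cancel a partially transposed one.

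Next, we show that the PPT capacity is positive. Linear codes on two-qubit Werner states protect $\log_2(4/3)\approx0.415$ bits per pair of qubits, with $\delta=0$ and any $\varepsilon>0$. For comparison, the Werner-state mechanism of~\cite{NSW25} carries one bit, with $\delta=2/(d+1)$. To our knowledge, neither bound on the PPT capacity was known before.

Lastly, we apply these results to quantum inputs, privacy auditing, and state discrimination.

\section{Notations and Definitions}

\subsubsection{Notations}
Unless stated otherwise, the systems $A$ and $B$ both have dimension $d$. We write $X(ij;kl)\coloneqq\langle ij|X|kl\rangle$ for the entries of an operator on $AB$, $X^T$ for its transpose, and $X_A$, $X_B$ for its partial traces. The partial transpose is $X^\Gamma(ij;kl)\coloneqq X(il;kj)$. The maximally mixed state is $\pi$. We denote Schatten norms by $\|\cdot\|_q$ and set
\begin{equation}
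\nu(X)\coloneqq\|X\|_2/\sqrt d .
\end{equation}
An operator is \emph{decomposable} if it equals $X+Y^\Gamma$ for some $X,Y\geq0$. Such an operator is nonnegative on product vectors, so its partial traces are positive semi-definite (PSD). Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless a parameter has been declared fixed.

\subsubsection{Measured Hockey-Stick Divergences}
For a class $\cM$ of measurement operators and $\gamma\geq1$, the measured hockey-stick divergence~\cite{NSW25} is
\begin{equation}\label{eq:HS}
E_\gamma^{\cM}(\rho\Vert\sigma)\coloneqq\sup_{M,\,I-M\in\cM}\Tr[M(\rho-\gamma\sigma)].
\end{equation}
We use the same formula when $\sigma$ is only Hermitian. The classes of interest are
\begin{equation}\label{eq:classes}
\operatorname{LO}^\star\subseteq\text{1W-LOCC}\subseteq\LOCC\subseteq\operatorname{SEP}\subseteq\PPT .
\end{equation}
Here $\operatorname{LO}^\star$ stands for local measurements with classical post-processing, 1W-LOCC for one-way LOCC from $A$ to $B$, and SEP for separable measurements. The class PPT consists of all $M$ with $0\leq M\leq I$ and $0\leq M^\Gamma\leq I$.

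The dual SDP in~\cite[Proposition~3]{NSW25} can be stated as follows: $E_\gamma^{\PPT}(\rho\Vert\sigma)$ is the minimum of $\Tr[Y]$ over all $Y$ such that
\begin{equation}\label{eq:dual}
Y\ \text{ and }\ \gamma\sigma+Y-\rho\ \text{ are decomposable.}
\end{equation}
Since $M=I/2$ is strictly feasible, this holds for every Hermitian $\sigma$, and the minimum is attained.

\subsubsection{Privacy and Utility}
A mechanism with $K$ inputs maps $x\in\{1,\dots,K\}$ to a state $\rho_x$ on $AB$. It is \emph{$(\varepsilon,\delta)$-private under $\cM$} if $E^{\cM}_{e^\varepsilon}(\rho_x\Vert\rho_y)\leq\delta$ for all $x,y$. This is the instance of QPP called restricted quantum local differential privacy in~\cite{NSW25}. Privacy is \emph{pure} if $\delta=0$.

The mechanism is \emph{decodable with error $\eta$} if some positive operator-valued measure (POVM) $\{D_x\}_x$ on $AB$ satisfies $\Tr[D_x\rho_x]\geq1-\eta$ for all $x$. It is \emph{$p$-faithful} if $\rho_x\geq p\rho_x^0$ for some mutually orthogonal states $\rho_x^0$. In other words, as in randomized response, it encodes $x$ losslessly with probability $p$ and otherwise outputs arbitrary noise. For commuting outputs, this is equivalent to decodability with error $1-p$.

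\begin{definition}[Privacy Capacity]\label{def:capacity}
Let $K_{\cM}(d,\varepsilon,p)$ be the largest number of inputs of a $p$-faithful mechanism that is $(\varepsilon,0)$-private under $\cM$. The privacy capacity is
\begin{equation}
C_{\cM}(\varepsilon,p)\coloneqq\limsup_{n\to\infty}\frac1n\log_2K_{\cM}(2^n,\varepsilon,p).
\end{equation}
\end{definition}

\section{Privacy Capacity under Restricted Measurements}

If all measurements are allowed, then $K\leq e^\varepsilon/p$ and the capacity is zero. For restricted measurements we have the following result. Throughout the paper,
\begin{equation}
R\coloneqq\log_2(4/3),\qquad c\coloneqq12^{-4}.
\end{equation}

\begin{theorem}[Separation of Capacities]\label{thm:capacity}
For all $\varepsilon>0$ and $p\in(0,1)$,
\begin{equation}
R\leq C_{\PPT}(\varepsilon,p)\leq1-c<1=C_{\LOCC}(\varepsilon,p).
\end{equation}
\end{theorem}
\begin{IEEEproof}
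The equality is \cref{prop:LOCC}, and the lower bound follows from \cref{prop:Werner}. For the upper bound, consider a $p$-faithful mechanism that is $(\varepsilon,0)$-private under PPT. Its orthogonal states satisfy $E^{\PPT}_{\gamma}(\rho_x^0\Vert\rho_1)=0$ with $\gamma=e^\varepsilon/p$. Then \cref{thm:converse}, with $\delta=\eta=0$, gives $K=O(\gamma^2d^{1-c})$.
\end{IEEEproof}

\medskip
The LOCC value follows from known methods. Achievability is the concentration argument of~\cite{HLSW04}, with the constant-radius nets used in~\cite{Aub09}. We include a proof for completeness.

\begin{proposition}[Local Measurements]\label{prop:LOCC}
Fix $\varepsilon>0$ and $p\in(0,1]$. For each of the first four classes $\cM$ in~\eqref{eq:classes}, we have $K_{\cM}(d,\varepsilon,p)=\Theta(d)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:LOCC}.
\end{IEEEproof}

\begin{proposition}[Codes on Werner States]\label{prop:Werner}
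Let $d=2^n$ with $n\geq1$.
\begin{enumerate}
\item For $\delta\in(0,1)$, there is a mechanism with $K\geq\delta d^{R}/8$ orthogonal outputs that is $(0,\delta)$-private under PPT.
\item For $\varepsilon\in(0,1]$ and $p\in(0,1)$, there is a $p$-faithful mechanism with
\begin{equation}
K=\Omega\big(\varepsilon^2(1-p)^2d^R/n\big)
\end{equation}
and $\rho_x^\Gamma\leq e^\varepsilon\rho_y^\Gamma$ for all $x,y$. In particular, it is $(\varepsilon,0)$-private under PPT. It has a decoder that returns $x$ with probability at least $p$ and otherwise declares an erasure.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Each pair of qubits is prepared in the symmetric or the antisymmetric subspace, and the input is stored in the syndrome of this pattern under a linear code. For pure privacy, we mix in the state of syndrome zero and spread each input over a set of syndromes with small bias. See Appendix~\ref{app:Werner}.
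\end{IEEEproof}

\begin{remark}[Related Constructions]
With a single parity check, the first construction is the parity encoding used in~\cite{DLT02,ML25}. Exchanging coordinates along the words of a linear code also underlies a graph construction of Alon, Moitra, and Sudakov~\cite{AMS12}.
\end{remark}

\section{Converse for PPT Measurements}

In this section, we state our main bound and the two operator inequalities behind it.

\begin{theorem}[Polynomial Converse]\label{thm:converse}
Let $\rho_1,\dots,\rho_K$ be states on $AB$ that are decodable with error $\eta$. Let $\gamma\geq1$, and let $\sigma$ be a state or, more generally, a decomposable operator of unit trace. Suppose that
\begin{equation}
E_\gamma^{\PPT}(\rho_x\Vert\sigma)\leq\delta\quad\text{for all }x,
\end{equation}
where $\delta+\eta\leq1/10$. Then
\begin{equation}\label{eq:converse}
K=O\!\left(\gamma^2\,d\left(\delta+\eta+\frac1d\right)^{c}\right).
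\end{equation}
\end{theorem}
\begin{IEEEproof}
We use~\eqref{eq:dual} and local projections to reduce the claim to \cref{prop:packing} below. See Appendix~\ref{app:converse}.
\end{IEEEproof}

\medskip
In particular, fix $\varepsilon$, and suppose that $\delta$ and $\eta$ are at most $2^{-\kappa n}$ with $d=2^n$ and $\kappa\in(0,1]$. Then the rate under PPT measurements is at most $1-c\kappa$. Under LOCC, rate one is achievable with $\delta=\eta=0$.

The two inequalities concern the convex sets
\begin{align}
\sB&\coloneqq\{X\geq0:\ X_A\leq I,\ X_B\leq I\},\\
\sC&\coloneqq\{X\in\sB:\ X\leq I\}.
\end{align}
Every $X\in\sC$ satisfies $\nu(X)\leq1$. Equality holds for projections of rank $d$ with maximally mixed marginals, which is roughly how the outputs of a rate-one mechanism look after rescaling.

\begin{proposition}[No Cancellation]\label{prop:cancel}
For all $a,b\in\sC$,
\begin{equation}
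\nu(a)\leq2\,\nu(a+b^\Gamma)^{1/12}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
If $b^\Gamma\approx-a$, then partial transposition approximately reverses the sign of the PSD operator $b\otimes b^T\otimes a$. This operator must therefore nearly vanish on product vectors. We build a product vector from $\sqrt a$ on which it is large unless $\nu(a)$ is small. See Appendix~\ref{app:cancel}.
\end{IEEEproof}

\medskip
By~\eqref{eq:dual}, pure privacy gives $K$ decompositions of one and the same operator. The next result limits how different these decompositions can be.

\begin{proposition}[Decompositions of a Common Operator]\label{prop:packing}
For $x=1,\dots,m$, let $a_x,b_x\in\sB$ be such that $a_x+b_x^\Gamma$ does not depend on $x$. If $0\leq h_x\leq a_x$ and $\sum_xh_x\leq I$, then
\begin{equation}
\frac1m\sum_{x=1}^m\nu(h_x)^2\leq6\,m^{-1/3456}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
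We regard $h_x$ as the Choi operator of a local map and apply \cref{prop:cancel} twice, after acting with this map on each of the two shares. See Appendix~\ref{app:packing}.
\end{IEEEproof}

\begin{remark}[Maximally Mixed Reference]
If $\sigma=\pi$ and $\delta=0$, then \cref{prop:cancel} alone gives a better bound. By~\eqref{eq:dual}, there are $a,b\geq0$ with $a+b^\Gamma=I/d$ and $\rho_x\leq\gamma a/d$. Then $a,b\in\sB$, and $a/2,b/2\in\sC$ by \cref{lem:basic}. Hence $\Tr[\rho_x^2]\leq16\gamma^2d^{-13/12}$. Some $x$ has $\Tr[D_x]\leq d^2/K$, so the Cauchy--Schwarz inequality gives $K\leq16\gamma^2d^{11/12}/(1-\eta)^2$ for every $\eta<1$.
\end{remark}

\begin{remark}[Related Techniques]
The equation $a+a^\Gamma\propto I$ also describes real sum-of-squares composition formulas. For integer formulas, Hrube\v{s}, Wigderson, and Yehudayoff~\cite{HWY13} derived a polynomial bound from a combinatorial sign obstruction, which is similar in spirit to \cref{prop:cancel}. Testing several copies on vectors that are entangled across the copies is an idea familiar from~\cite{HW08}.
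\end{remark}

\begin{remark}[Unequal Shares]
The data-hiding ratio depends only on the smaller share~\cite{Li26}, but \cref{thm:converse} needs a bound on both. Let $B$ have dimension $d$, and let $g_1,\dots,g_d$ be anticommuting Hermitian unitaries on an exponentially larger system $A$. With $\omega$ a primitive $d$th root of unity, the operators
\begin{equation}
P_x\coloneqq\frac1d\sum_{j,l}\omega^{x(j-l)}g_jg_l\otimes|j\rangle\!\langle l|,\qquad x\in\mathbb Z_d,
\end{equation}
are mutually orthogonal projections with $P_x+P_{-x}^\Gamma=2I/d$. Thus $\rho_x=(P_x/\Tr[P_x]+\pi)/2$ defines a $\frac12$-faithful mechanism with $d$ inputs that is $(\ln3,0)$-private under PPT.
\end{remark}

\section{Applications to Privacy}

We first extend the positive result to arbitrary quantum inputs.

\begin{proposition}[Pure Privacy for Quantum Data]
For $\varepsilon\in(0,1]$ and $p\in(0,1)$, there is a channel $\cA$ from $k$ qubits to two shares of $O\big(k+\log\frac1{\varepsilon(1-p)}\big)$ qubits such that
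\begin{equation}
E^{\PPT}_{e^\varepsilon}\big(\cA(\tau)\Vert\cA(\tau')\big)=0
\end{equation}
for all states $\tau,\tau'$. A receiver holding both shares recovers the input exactly with probability at least $p$ and otherwise declares an erasure.
\end{proposition}
\begin{IEEEproof}
Take $4^k$ states $\rho_x$ from the second part of \cref{prop:Werner}, with parameter $\varepsilon/2$. Let $U_x$ be the $k$-qubit Pauli operators, and set $\cA(\tau)\coloneqq4^{-k}\sum_xU_x\tau U_x^\dag\otimes\rho_x$, where the first factor belongs to $A$. Since $4^{-k}\sum_xU_x\tau U_x^\dag=\pi$ for every state $\tau$,
\begin{equation}
\cA(\tau)^\Gamma\leq e^{\varepsilon/2}\,\pi\otimes\rho_1^\Gamma\leq e^\varepsilon\cA(\tau')^\Gamma .
\end{equation}
This gives privacy. The receiver decodes $x$ and undoes $U_x$.
\end{IEEEproof}

\begin{remark}[Privacy Auditing]
Fix $p$, and consider any sequence of $p$-faithful mechanisms with $K=d^{1-o(1)}$. By \cref{prop:LOCC}, such mechanisms can be $(\varepsilon,0)$-private under LOCC with $\varepsilon$ as small as we like. By \cref{thm:converse}, the SDP audit of~\cite{NSW25} can certify $\delta\leq1/d$ only for $\varepsilon\geq(c/2-o(1))\ln d$. So, at the optimal rate, the certified privacy parameter grows linearly with the number of qubits, however the mechanism is designed.
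\end{remark}

The converse also has a consequence for state discrimination.

\begin{proposition}[Guessing with PPT Measurements]
Any $K$ equally likely orthogonal states on $AB$ can be identified by a POVM with PPT elements with probability $\Omega\big((Kd^{1-c})^{-1/2}\big)$.
\end{proposition}
\begin{IEEEproof}
Write the optimal probability as $\gamma/K$. By SDP duality~\cite{Cos13}, there is an operator $Z$ of trace $\gamma$ such that every $Z-\rho_x$ is decomposable. Apply \cref{thm:converse} with $\sigma=Z/\gamma$ and $\delta=\eta=0$.
\end{IEEEproof}

\medskip
For $K=\Theta(d)$, PPT measurements therefore always beat blind guessing by a factor $\Omega(d^{c/2})$. On the states of \cref{prop:LOCC}, separable measurements gain at most a factor $e^\varepsilon$.

\section{Concluding Remarks and Future Work}

We showed that the privacy capacity under PPT measurements is positive and strictly smaller than under LOCC. Privacy that is certified by the PPT-measured hockey-stick divergence is thus available with constant overhead, but it necessarily costs a constant fraction of the rate.

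Two questions remain open. First, we have not determined $C_{\PPT}$. The constant $c$ was not optimized, and we do not expect either bound in \cref{thm:capacity} to be tight. Second, \eqref{eq:converse} gives a gap in rate only if $\delta$ is exponentially small in $n$, and only if the mechanism is $p$-faithful or has exponentially small decoding error. We do not know whether the gap persists when $\delta$ and $\eta$ merely tend to zero.

\onecolumn
\appendix

\subsection{Auxiliary Lemmas}

For operators $X,Y$ on $\mathbb C^d\otimes\mathbb C^d$, define the realignment $\widehat X$, the product $X*Y$, and the reflection $X^\sharp$ by
\begin{equation}
\widehat X(ik;jl)\coloneqq X(ij;kl),\qquad
(X*Y)(ij;kl)\coloneqq\sum_{u,v}X(iu;kv)\,Y(uj;vl),\qquad
X^\sharp(ij;kl)\coloneqq\overline{X(ji;lk)} .
\end{equation}
The product $*$ composes the linear maps whose Choi operators are $X$ and $Y$. From the definitions,
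\begin{equation}\label{eq:rules}
\widehat{X*Y}=\widehat X\widehat Y,\qquad\widehat{X^\sharp}=\widehat X^\dag,\qquad
X*Y^\Gamma=(X*Y)^\Gamma,\qquad X^\Gamma*Y=\big((X^T*Y)^T\big)^\Gamma .
\end{equation}
Realignment and partial transposition permute entries, so they preserve the Hilbert--Schmidt inner product. The sets $\sB$ and $\sC$ are invariant under $X\mapsto X^T$ and $X\mapsto X^\sharp$. We also use repeatedly that $-Y\leq X\leq Y$ implies $\nu(X)\leq\nu(Y)$, which holds because $\Tr[(Y-X)(Y+X)]\geq0$. Let $|I\rangle\coloneqq\sum_i|ii\rangle$.

\begin{lemma}\label{lem:basic}
Let $X,Y\in\sB$.
\begin{enumerate}
\item We have $\Tr[X]\leq d$, $\|X^\Gamma\|_\infty\leq1$, and $\|\widehat{X^\Gamma}\|_\infty=\|\widehat X\|_\infty\leq1$.
\item The $*$-product of two PSD operators is PSD. If $X$ or $Y$ belongs to $\sC$, then $X*Y\in\sC$.
\item The ordinary product $X^\Gamma Y^\Gamma$ satisfies $\|\widehat{X^\Gamma Y^\Gamma}\|_1\leq d$.
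\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) The trace bound is immediate. The maps $g\mapsto\Tr[g]I\pm g^T$ are completely positive, since their Choi operators are $I\pm F$ with $F$ the swap operator. Hence $\mp X^\Gamma\leq X_A\otimes I\leq I$. By the Cauchy--Schwarz inequality,
\begin{equation}
|\Tr[X(f\otimes g)]|^2\leq\Tr[X_Aff^\dag]\,\Tr[X_Bg^\dag g]\leq\|f\|_2^2\|g\|_2^2
\end{equation}
for all matrices $f,g$, which says that $\|\widehat X\|_\infty\leq1$. The matrix $\widehat{X^\Gamma}$ is $\widehat X$ with its columns permuted.

2) The operator $X*Y$ equals $\langle I|X\otimes Y|I\rangle$, where $|I\rangle$ is on the two middle systems. So the product preserves positivity and is monotone in each PSD argument. Its first marginal is $\Tr_B[X(I\otimes Y_A^T)]\leq X_A\leq I$, and the second is bounded in the same way. If $Y\leq I$, then $X*Y\leq X*I=X_A\otimes I\leq I$. The case $X\leq I$ is symmetric.

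3) Write $X(ij;kl)=\sum_rV_r(i,j)\overline{V_r(k,l)}$ with $d\times d$ matrices $V_r$, and similarly $Y$ with matrices $W_s$. The marginal conditions say that $\sum_rV_rV_r^\dag\leq I$ and $\sum_rV_r^\dag V_r\leq I$, and likewise for the $W_s$. We have
\begin{equation}
(X^\Gamma Y^\Gamma)(ij;kl)=\sum_{r,s,u,v}V_r(i,v)\overline{V_r(u,j)}\,W_s(u,l)\overline{W_s(k,v)},
\quad\text{that is,}\quad
X^\Gamma Y^\Gamma=\sum_{r,s}V_rW_s^\dag\otimes V_r^\dag W_s .
\end{equation}
The realignment of $f\otimes g$ has trace norm $\|f\|_2\|g\|_2$. Also $\sum_{r,s}\|V_rW_s^\dag\|_2^2=\Tr[(\sum_rV_r^\dag V_r)(\sum_sW_s^\dag W_s)]\leq d$, and similarly $\sum_{r,s}\|V_r^\dag W_s\|_2^2\leq d$. The triangle and Cauchy--Schwarz inequalities give the claim.
\end{IEEEproof}

\medskip
The next lemma shows that many private, distinguishable states cannot concentrate on a small local subspace. Its proof uses the smoothing operator of~\cite{DR09}.

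\begin{lemma}\label{lem:local}
Let $\rho_1,\dots,\rho_K$ be states supported on projections $P_x$ with $\sum_xP_x\leq2I$. Let $\sigma$ be decomposable with unit trace, and suppose that $E_\gamma^{\textnormal{1W-LOCC}}(\rho_x\Vert\sigma)\leq\lambda$ for all $x$. Then every projection $\Pi$ on $A$ of rank at most $r$ satisfies
\begin{equation}
\frac1K\sum_x\Tr[\Pi\rho_x]\leq\sqrt{\frac{2\gamma r}K}+\sqrt\lambda .
\end{equation}
If the hypothesis holds for PPT measurements, then the same is true for projections on $B$.
\end{lemma}
\begin{IEEEproof}
Let $\Delta$ dephase $A$ in an eigenbasis of $\Pi$. Put $\tau\coloneqq\gamma\Delta(\sigma)\geq0$, and let $N_x$ be the positive part of $\Delta(\rho_x)-\tau$. The support projection of $N_x$ is block diagonal, so it is a 1W-LOCC measurement operator. Hence $\Tr[N_x]\leq\lambda$.

Set $J_x\coloneqq\tau^{1/2}(\tau+N_x)^{-1/2}$, with the inverse taken on the support. This operator is block diagonal and commutes with $\Pi$. The pinching inequality gives $\Pi\rho_x\Pi\leq r\Delta(\rho_x)\leq r(\tau+N_x)$, and so $J_x\Pi\rho_x\Pi J_x^\dag\leq r\tau$. Moreover,
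\begin{equation}
\|(I-J_x)\sqrt{\rho_x}\|_2^2=\Tr[(I-J_x)\Delta(\rho_x)(I-J_x)^\dag]\leq\|(\tau+N_x)^{1/2}-\tau^{1/2}\|_2^2\leq\Tr[N_x],
\end{equation}
where the last step uses $(\tau+N_x)^{1/2}\geq\tau^{1/2}$. Therefore
\begin{equation}
\Tr[\Pi\rho_x]=\Tr[\sqrt{\rho_x}P_x\Pi\sqrt{\rho_x}]\leq\|P_x\Pi\sqrt{\rho_x}\|_2\leq\|P_xJ_x\Pi\sqrt{\rho_x}\|_2+\sqrt\lambda\leq\sqrt{r\Tr[P_x\tau]}+\sqrt\lambda .
\end{equation}
We conclude by averaging over $x$ and using $\sum_x\Tr[P_x\tau]\leq2\gamma$. The last statement holds because the PPT class is symmetric in $A$ and $B$.
\end{IEEEproof}

\subsection{Proof of \cref{prop:LOCC}}\label{app:LOCC}

Each of the four classes contains the rank-one product projections and consists of separable operators. So, for all of them, pure privacy is equivalent to $\langle v|\rho_x|v\rangle\leq e^\varepsilon\langle v|\rho_y|v\rangle$ for all product vectors $v$ and all $x,y$.

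\underline{Upper bound:} Apply \cref{lem:local} to the states $\rho_x^0$, with $\sigma=\rho_1$, $\gamma=e^\varepsilon/p$, $\lambda=0$, and $\Pi=I$. This gives $K\leq2e^\varepsilon d/p$.

\underline{Lower bound:} Put $t\coloneqq\tanh(\varepsilon/2)$. Take $K=\lfloor d^2/r\rfloor$ mutually orthogonal projections $P_x$ of rank $r$, rotated by a common Haar-random unitary, and let $X_x\coloneqq d^2P_x/r-I$. For a fixed unit vector $v$, the variable $\langle v|P_x|v\rangle$ has the beta distribution with parameters $r$ and $d^2-r$. The standard tail bound for this distribution gives $\Pr\{|\langle v|X_x|v\rangle|>t/4\}\leq2e^{-\Omega(rt^2)}$.

The unit sphere of $\mathbb C^d$ has a $\frac14$-net with at most $9^{2d}$ points. The norm of a Hermitian matrix is at most twice the maximum modulus of its quadratic form on such a net. We apply this on $A$ and then on $B$. Except with probability $2K9^{4d}e^{-\Omega(rt^2)}$, it follows that $|\langle v|X_x|v\rangle|\leq t$ for all $x$ and all unit product vectors $v$. For large $d$, this probability is below one for some $r=O(d/t^2)$. Since $(1+t)/(1-t)=e^\varepsilon$, the orthogonal states $P_x/r$ are then $(\varepsilon,0)$-private, and $K=\Omega(t^2d)$.

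\subsection{Proof of \cref{prop:Werner}}\label{app:Werner}

Let $F_i$ swap the $i$th qubits of $A$ and $B$, and put $F^y\coloneqq\prod_iF_i^{y_i}$ for $y\in\F_2^n$. Then $(F^y)^\Gamma\geq0$ and $\Tr[F^y]=d^22^{-|y|}$, where $|y|$ is the Hamming weight.

Let $H\in\F_2^{\ell\times n}$ be uniformly random. For $v\neq0$, the vector $H^Tv$ is uniform, so $\E\,2^{-|H^Tv|}=(3/4)^n=d^{-R}$. We can therefore fix $H$ such that
\begin{equation}\label{eq:weights}
\sum_{v\in\F_2^\ell\setminus\{0\}}2^{-|H^Tv|}\leq\mu\coloneqq2^\ell d^{-R}.
\end{equation}
For a syndrome $s\in\F_2^\ell$, define
\begin{equation}
W_s\coloneqq\frac{2^\ell}{d^2}\sum_{z:\,Hz=s}\ \prod_{i=1}^n\frac{I+(-1)^{z_i}F_i}2
=\pi+\frac1{d^2}\sum_{v\neq0}(-1)^{v\cdot s}F^{H^Tv}.
\end{equation}
The second form follows by expanding the indicator of $Hz=s$ in characters. The first form shows that the $W_s$ are PSD and mutually orthogonal. By~\eqref{eq:weights}, $|\Tr[W_s]-1|\leq\mu$.

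\underline{Part 1:} We may assume that $\delta d^R\geq8$, since otherwise $K=1$ suffices. Choose the largest $\ell$ with $\mu\leq\delta/4$, so that $2^\ell\geq\delta d^R/8$. Let $\rho_s\coloneqq W_s/\Tr[W_s]$, and note that $\|\rho_s-W_s\|_1\leq\mu$. Every $M\in\PPT$ satisfies $0\leq\Tr[MF^y]=\Tr[M^\Gamma(F^y)^\Gamma]\leq\Tr[F^y]$, and hence $|\Tr[M(W_s-\pi)]|\leq\mu$. It follows that $\Tr[M(\rho_s-\rho_{s'})]\leq4\mu\leq\delta$.

\underline{Part 2:} Take $\ell\coloneqq\lfloor Rn\rfloor$, so that $\mu\leq1$, and put
\begin{equation}
q\coloneqq\frac{1-p}2,\qquad\beta\coloneqq q\tanh(\varepsilon/4),\qquad N\coloneqq\left\lceil\frac{4(\ell+1)}{\beta^2}\right\rceil .
\end{equation}
We may assume that $2^\ell\geq2N$, since otherwise $K=1$ suffices. Choose $\lfloor2^\ell/N\rfloor$ disjoint subsets $T_x\subseteq\F_2^\ell$ of size $N$ uniformly at random. Fix $x$ and $v\neq0$. By Hoeffding's inequality for sampling without replacement, the bound
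\begin{equation}\label{eq:bias}
\Big|\frac1N\sum_{s\in T_x}(-1)^{v\cdot s}\Big|\leq\beta
\end{equation}
fails with probability at most $2e^{-N\beta^2/2}\leq2e^{-2(\ell+1)}$. There are at most $4^\ell$ pairs $(x,v)$, so some choice satisfies~\eqref{eq:bias} for all of them. We discard the set containing $0$, if there is one. This leaves $K=\Omega(\varepsilon^2(1-p)^2d^R/n)$ sets. Define
\begin{equation}
\widetilde\rho_x\coloneqq qW_0+\frac{1-q}N\sum_{s\in T_x}W_s=\pi+\frac1{d^2}\sum_{v\neq0}f_x(v)F^{H^Tv},\qquad\rho_x\coloneqq\frac{\widetilde\rho_x}{\Tr[\widetilde\rho_x]}.
\end{equation}
By~\eqref{eq:bias}, the coefficients $f_x(v)$ lie in $[q-\beta,q+\beta]$, and $(q+\beta)/(q-\beta)=e^{\varepsilon/2}$. Since $(F^y)^\Gamma\geq0$, we get $\widetilde\rho_x^{\,\Gamma}\leq e^{\varepsilon/2}\widetilde\rho_{x'}^{\,\Gamma}$ for all $x,x'$. The traces then differ by at most the same factor, and so $\rho_x^\Gamma\leq e^\varepsilon\rho_{x'}^\Gamma$.

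Finally, $\Tr[\widetilde\rho_x]\geq1$ and $\Tr[W_0]\leq2$, so the syndrome $0$ has weight at most $2q=1-p$ in $\rho_x$. The remaining parts of the states $\rho_x$ are mutually orthogonal. The decoder measures the syndrome and treats $0$ as an erasure.

\subsection{Proof of \cref{prop:cancel}}\label{app:cancel}

Let $E\coloneqq a+b^\Gamma$ and $\zeta\coloneqq\nu(E)$. Since $\nu(a)\leq1$, we may assume that $\zeta\leq1$. Put $U\coloneqq\sqrt a$. On four copies $A_1B_1,\dots,A_4B_4$ of $AB$, define the unnormalized vectors
\begin{align}
|u\rangle&\coloneqq\sum U(i_3j_2;i_4j_1)\,|i_3\rangle_{A_3}|j_2\rangle_{B_2}|i_4\rangle_{A_4}|j_1\rangle_{B_1},\\
|w\rangle&\coloneqq\sum U(i_1j_3;i_2j_4)\,|i_1\rangle_{A_1}|j_3\rangle_{B_3}|i_2\rangle_{A_2}|j_4\rangle_{B_4},
\end{align}
where the sums run over all indices. For Hermitian operators $S_r$ on $A_rB_r$, $r=1,2,3$, let
\begin{equation}
t(S_1,S_2,S_3)\coloneqq\langle u\otimes w|\,S_1\otimes S_2\otimes S_3\otimes I_{A_4B_4}\,|u\otimes w\rangle .
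\end{equation}
Define $t'$ in the same way, with $w$ replaced by its complex conjugate. Both forms are nonnegative on PSD arguments. Transposing the four systems of $w$ gives
\begin{equation}\label{eq:flip}
t(S_1,S_2,S_3)=t'\big((S_1^\Gamma)^T,(S_2^\Gamma)^T,S_3^\Gamma\big).
\end{equation}

\underline{An estimate for error terms:} Suppose that one argument of $t$ or $t'$ is $E$ or $E^T$, another is a Hermitian contraction $S$, and the third is $S'\in\sC$. We claim that the value has modulus at most $\zeta d$.

Every one-system marginal of $u$ or $w$ is $a_A$, $a_B$, or the transpose of one of these, and so is at most $I$. Each pair $A_rB_r$ has one system in $u$ and one in $w$. Hence the marginal of $u\otimes w$ on $A_rB_r$ is at most $I$, and the same holds with $w$ conjugated.

The value in question is $\Tr[EM]$ or $\Tr[E^TM]$ for a Hermitian operator $M$ that is linear in $S$ and in $S'$, and is PSD when both are PSD. Let $M_0$ be the operator obtained by replacing $S$ with $I$, so that $-M_0\leq M\leq M_0$. The bound on the marginals gives $M_0\leq I$, because $S'\leq I$. It also gives $\Tr[M_0]\leq\Tr[S']\leq d$. Thus $\nu(M)\leq\nu(M_0)\leq1$, and the claim follows from the Cauchy--Schwarz inequality.

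\underline{Upper bound:} We use $a=E-b^\Gamma$, then~\eqref{eq:flip}, and then $b^\Gamma=E-a$ twice:
\begin{align}
t(b,b^T,a)&=t(b,b^T,E)-t'\big((b^\Gamma)^T,b^\Gamma,b\big)\\
&=t(b,b^T,E)-t'(E^T,b^\Gamma,b)+t'(a^T,E,b)-t'(a^T,a,b)\leq3\zeta d.\label{eq:upper}
\end{align}
Here $t'(a^T,a,b)\geq0$. The other three terms are covered by the estimate above, since $\|b^\Gamma\|_\infty\leq1$ by \cref{lem:basic}.

\underline{Lower bound:} Let $\Sigma\coloneqq b\otimes b^T\otimes a\otimes I\geq0$ and $|\Omega\rangle\coloneqq|I\rangle_{A_1A_4}|I\rangle_{B_1B_3}|I\rangle_{A_2A_3}|I\rangle_{B_2B_4}$. Then
\begin{equation}
\langle\Omega|\Sigma|\Omega\rangle=\Tr[a\,(b_A\otimes b_B^T)]\leq d .
\end{equation}
With $G\coloneqq Ub^\Gamma$, summing first over $i_4,j_1$ and over $i_2,j_4$ gives
\begin{align}
\langle\Omega|\Sigma|u\otimes w\rangle
&=\sum b(i_4l;i_1j_1)\,b(i_2j_2;kj_4)\,a(kl;i_3j_3)\,U(i_3j_2;i_4j_1)\,U(i_1j_3;i_2j_4)\\
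&=\sum G(i_3j_2;i_1l)\,G(i_1j_3;kj_2)\,a(kl;i_3j_3)\\
&=\sum G^\Gamma(i_3l;i_1j_2)\,G^\Gamma(i_1j_2;kj_3)\,a^\Gamma(kj_3;i_3l)=\Tr[(G^\Gamma)^2a^\Gamma].
\end{align}
The Cauchy--Schwarz inequality for $\Sigma$ and~\eqref{eq:upper} now yield
\begin{equation}\label{eq:triangle}
\big|\Tr[(G^\Gamma)^2a^\Gamma]\big|\leq\sqrt{3\zeta}\,d .
\end{equation}

Let $g\coloneqq a^{3/2}\in\sC$, so that $G=UE-g$. We have $\nu(G+g)\leq\zeta$, $\nu(G)\leq1$, $\nu(g)\leq1$, and $\|a^\Gamma\|_\infty\leq1$. Replacing $G$ by $-g$ in~\eqref{eq:triangle} therefore changes the trace by at most $2\zeta d$. Next, $a^\Gamma=E^\Gamma-b$, and $|\Tr[(g^\Gamma)^2E^\Gamma]|\leq\|g^\Gamma\|_\infty\|g\|_2\|E\|_2\leq\zeta d$. Hence
\begin{equation}
\Tr[g^\Gamma b]^2\leq\Tr[b]\,\Tr[(g^\Gamma)^2b]\leq\big(\sqrt{3\zeta}+3\zeta\big)d^2 .
\end{equation}
On the other hand, $\Tr[g^\Gamma b]=\Tr[gb^\Gamma]=\Tr[gE]-\Tr[a^{5/2}]$. It follows that
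\begin{equation}
\frac1d\Tr[a^{5/2}]\leq\zeta+\big(\sqrt{3\zeta}+3\zeta\big)^{1/2}\leq4\zeta^{1/4}.
\end{equation}
H\"older's inequality gives $\Tr[a^2]\leq\Tr[a]^{1/3}\Tr[a^{5/2}]^{2/3}$. Since $\Tr[a]\leq d$, we obtain $\nu(a)^3\leq4\zeta^{1/4}$, which implies the claim.

\subsection{Proof of \cref{prop:packing}}\label{app:packing}

We write $\E$ for the average over $x$, and $\bar a,\bar b,\bar h$ for the averages of $a_x,b_x,h_x$. Note that $h_x\in\sC$ and $\bar h\leq I/m$, so that $\nu(\bar h)\leq m^{-1/2}$. Define
\begin{equation}
z\coloneqq a_x+b_x^\Gamma,\qquad\psi_x\coloneqq a_x-\bar a=(\bar b-b_x)^\Gamma .
\end{equation}
Applying \cref{lem:basic} to $z$ and to the two expressions for $\psi_x$ gives
\begin{equation}\label{eq:psi}
\|\widehat z\|_\infty\leq2,\qquad\|\psi_x\|_\infty\leq2,\qquad\|\psi_x^\Gamma\|_\infty\leq2,\qquad\|\psi_x\|_1\leq2d,\qquad\|\widehat{\psi_x^2}\|_1\leq4d .
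\end{equation}

\underline{Step 1: On average, the maps $h_x^\sharp*(\cdot)$ nearly annihilate any fixed operator.} By~\eqref{eq:rules},
\begin{equation}
z*\bar h^\sharp=\E[z*h_x^\sharp]=a'+(b')^\Gamma,\qquad\text{where}\quad a'\coloneqq\E[a_x*h_x^\sharp],\quad b'\coloneqq\E[(b_x^T*h_x^\sharp)^T].
\end{equation}
We have $a',b'\in\sC$ by \cref{lem:basic}, and $\nu(z*\bar h^\sharp)\leq\|\widehat z\|_\infty\nu(\bar h)\leq2m^{-1/2}$. So \cref{prop:cancel} gives $\nu(a')\leq3m^{-1/24}$. Since $0\leq h_x\leq a_x$, the operator $\Lambda\coloneqq\E[h_x*h_x^\sharp]$ satisfies $0\leq\Lambda\leq a'$, and thus $\nu(\Lambda)\leq3m^{-1/24}$. Consequently, every $Y$ that does not depend on $x$ and has $\|\widehat Y\|_\infty\leq1$ satisfies
\begin{equation}\label{eq:annihilate}
\E\big[\nu(h_x^\sharp*Y)^2\big]=\frac1d\Tr\big[\widehat\Lambda\,\widehat Y\widehat Y^\dag\big]\leq3m^{-1/24}\,\nu(Y).
\end{equation}

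\underline{Step 2: The operators $h_x^\sharp*h_x$ are small.} We would like to apply~\eqref{eq:annihilate} to $\bar a$ and $\bar b^\Gamma$, but $\nu(\bar a)$ and $\nu(\bar b)$ can be large, so we truncate first. Put $L\coloneqq m^{1/36}$. Let $Q$ and $Q'$ be the spectral projections of $\bar a$ and $\bar b$ for the eigenvalues at most $L$. Their complements have rank at most $d/L$. Hence every Hermitian $X$ satisfies
\begin{equation}\label{eq:trunc}
\nu(X-QXQ)\leq\sqrt{2/L}\;\|X\|_\infty,
\end{equation}
and the same holds for $Q'$.

Set $a_x^\circ\coloneqq Qa_xQ$ and $b_x^\circ\coloneqq Q'b_xQ'$. With $Q^\perp\coloneqq I-Q$, we have $Q^\perp a_xQ^\perp\leq Q^\perp\bar aQ^\perp+2Q^\perp\leq3\bar a$. Therefore
\begin{equation}
a_x^\circ\leq2a_x+2Q^\perp a_xQ^\perp\leq2a_x+6\bar a .
\end{equation}
Thus $a_x^\circ/8\in\sB$, and likewise $b_x^\circ/8\in\sB$. Moreover,
\begin{equation}
a_x^\circ+(b_x^\circ)^\Gamma=Q\bar aQ+(Q'\bar bQ')^\Gamma+e_x,\qquad e_x\coloneqq(Q\psi_xQ-\psi_x)+(\psi_x^\Gamma-Q'\psi_x^\Gamma Q')^\Gamma .
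\end{equation}
By~\eqref{eq:psi} and~\eqref{eq:trunc}, $\nu(e_x)\leq6/\sqrt L$. The operators $Q\bar aQ$ and $Q'\bar bQ'$ belong to $\sB$ and have $\nu\leq\sqrt L$. We apply~\eqref{eq:annihilate} to the first two terms and $\|\widehat{h_x}\|_\infty\leq1$ to the third:
\begin{equation}
\E\,\nu\Big(h_x^\sharp*a_x^\circ+(h_x^\sharp*b_x^\circ)^\Gamma\Big)\leq2\big(3m^{-1/24}\sqrt L\big)^{1/2}+\frac6{\sqrt L}\leq10\,m^{-1/72}.
\end{equation}
Both $h_x^\sharp*a_x^\circ/8$ and $h_x^\sharp*b_x^\circ/8$ belong to $\sC$. Applying \cref{prop:cancel} for each $x$, followed by Jensen's inequality, gives $\E\,\nu(h_x^\sharp*a_x^\circ)\leq17m^{-1/864}$. Finally, $0\leq Qh_xQ\leq a_x^\circ$, and $\nu(h_x-Qh_xQ)\leq\sqrt{2/L}$ by~\eqref{eq:trunc}. Hence
\begin{equation}\label{eq:hh}
\E\,\nu(h_x^\sharp*h_x)\leq\E\,\nu(h_x^\sharp*a_x^\circ)+\sqrt{2/L}\leq19\,m^{-1/864}.
\end{equation}

\underline{Step 3: The operators $h_x$ are small.} By~\eqref{eq:psi}, $\|\psi_x^2\|_2^2\leq\|\psi_x\|_\infty^3\|\psi_x\|_1\leq16d$. Interpolating between Schatten norms gives
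\begin{equation}
\|\widehat{\psi_x^2}\|_{4/3}\leq\|\widehat{\psi_x^2}\|_1^{1/2}\,\|\widehat{\psi_x^2}\|_2^{1/2}\leq4d^{3/4}.
\end{equation}
Also $\|\widehat{h_x}\|_4^4=d\,\nu(h_x^\sharp*h_x)^2$. By the Cauchy--Schwarz and H\"older inequalities,
\begin{equation}
\Tr[h_x\psi_x]^2\leq\Tr[h_x]\Tr[h_x\psi_x^2]\leq d\,\|\widehat{h_x}\|_4\,\|\widehat{\psi_x^2}\|_{4/3}\leq4d^2\,\nu(h_x^\sharp*h_x)^{1/2}.
\end{equation}
Now $\Tr[h_x^2]\leq\Tr[h_xa_x]=\Tr[h_x\bar a]+\Tr[h_x\psi_x]$, and $\E\Tr[h_x\bar a]=\Tr[\bar h\bar a]\leq d/m$. With~\eqref{eq:hh} and Jensen's inequality, we conclude that
\begin{equation}
\E\big[\nu(h_x)^2\big]\leq\frac1m+2\big(19\,m^{-1/864}\big)^{1/4}\leq6\,m^{-1/3456}.
\end{equation}

\subsection{Proof of \cref{thm:converse}}\label{app:converse}

\underline{Step 1: Removing the decoding error.} Let $P_x$ be the spectral projection of $D_x$ for the eigenvalues above $1/2$. Then $\sum_xP_x\leq2I$ and $\Tr[P_x\rho_x]\geq1-2\eta$. We replace $\rho_x$ by $P_x\rho_xP_x/\Tr[P_x\rho_x]$. By the gentle measurement lemma, this changes every outcome probability by at most $\sqrt{2\eta}$. From now on, $\rho_x$ is supported on $P_x$ and
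\begin{equation}\label{eq:lambda}
E_\gamma^{\PPT}(\rho_x\Vert\sigma)\leq\lambda\coloneqq\delta+\sqrt{2\eta}.
\end{equation}
Since $\delta+\eta\leq1/10$, we have $\sqrt\lambda\leq3/4$. So \cref{lem:local} with $\Pi=I$ gives $K\leq32\gamma d$.

Put $\xi\coloneqq10^{-4}$ and $m\coloneqq\lfloor\min\{K/2,\xi/\lambda\}\rfloor$, where $\xi/0=\infty$. We will prove that
\begin{equation}\label{eq:goal}
K=O\big(\gamma^2d\,(m+1)^{-2c}\big).
\end{equation}
This implies the theorem. Indeed,~\eqref{eq:converse} is trivial if $K\leq\sqrt d$, and otherwise $(m+1)^{-1}\leq\max\{2/K,\lambda/\xi\}=O(\sqrt{\delta+\eta+1/d})$.

If $m\leq\gamma/\xi$, then~\eqref{eq:goal} follows from $K\leq32\gamma d$. We therefore assume that $m>\gamma/\xi$. In particular, $\lambda\leq\xi^2$.

\underline{Step 2: Choosing $m$ inputs.} Put $r\coloneqq\xi^2K/(2\gamma)$. Let $\Pi_A^0$ and $\Pi_B^0$ be the spectral projections of $\sigma_A$ and $\sigma_B$ for the eigenvalues above $1/r$. Their ranks are at most $r$. By \cref{lem:local}, the average of $\Tr[\Pi_A^0\rho_x]+\Tr[\Pi_B^0\rho_x]$ over all $x$ is at most $4\xi$. The average of $\Tr[P_x]$ is at most $2d^2/K$. By Markov's inequality, at least $K/2$ inputs satisfy both
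\begin{equation}\label{eq:good}
\Tr[\Pi_A^0\rho_x]+\Tr[\Pi_B^0\rho_x]\leq16\xi\qquad\text{and}\qquad\Tr[P_x]\leq8d^2/K .
\end{equation}
We keep $m$ of them, label them $1,\dots,m$, and write $\E$ for the average over these inputs.

For each of them, take the operator $Y_x$ provided by~\eqref{eq:dual} and~\eqref{eq:lambda}. Put $Y\coloneqq\sum_{x\leq m}Y_x$ and $Z\coloneqq\gamma\sigma+Y$. Then $Y$ and $Z$ are decomposable, $\Tr[Y]\leq m\lambda\leq\xi$, and
\begin{equation}\label{eq:Z}
Z=\rho_x+S_x+T_x^\Gamma\qquad\text{for some }S_x,T_x\geq0,\quad x=1,\dots,m.
\end{equation}

\underline{Step 3: Bounding the marginals.} Let $\Pi_A^1$ be the spectral projection of $(I-\Pi_A^0)Y_A(I-\Pi_A^0)$ for the eigenvalues above $\gamma/r$. It is orthogonal to $\Pi_A^0$ and has rank at most $\xi r/\gamma$, so $\Tr[\Pi_A^1\sigma_A]\leq\xi/\gamma$. By~\eqref{eq:lambda}, $\Tr[\Pi_A^1\rho_x]\leq\xi+\lambda\leq2\xi$.

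Put $\Pi_A\coloneqq I-\Pi_A^0-\Pi_A^1$, define $\Pi_B$ in the same way, and let $\Pi\coloneqq\Pi_A\otimes\Pi_B$. From~\eqref{eq:good} and the gentle measurement lemma,
\begin{equation}\label{eq:gentle}
\Tr[\Pi\rho_x]\geq1-20\xi,\qquad\|\rho_x-\Pi\rho_x\Pi\|_1\leq2\sqrt{20\xi}\leq\frac1{10}.
\end{equation}
Since $Z$ is nonnegative on product vectors, $(\Pi Z\Pi)_A\leq\Pi_AZ_A\Pi_A\leq(2\gamma/r)I$, and similarly on $B$. For the same reason, $\Tr[\Pi Z\Pi]\leq\Tr[Z]\leq2\gamma$. Define
\begin{equation}
\theta\coloneqq\frac r{2\gamma}=\frac{\xi^2K}{4\gamma^2},\qquad a_x\coloneqq\theta\,\Pi(\rho_x+S_x)\Pi,\qquad b_x\coloneqq\theta\,\Pi^\Gamma T_x\Pi^\Gamma .
\end{equation}
These operators are PSD, and~\eqref{eq:Z} gives $a_x+b_x^\Gamma=\theta\,\Pi Z\Pi$ for every $x$. Taking partial traces shows that $a_x,b_x\in\sB$ and $\Tr[a_x]\leq2\gamma\theta$.

\underline{Step 4: Removing large eigenvalues.} Let $V_x\leq P_x$ be the spectral projection of $\rho_x$ for the eigenvalues above $1/(\xi\theta)$. Its rank is at most $\xi\theta$. As in~\eqref{eq:psi}, we have $a_x\leq\bar a+2I$, where $\bar a\coloneqq\E\,a_x$. Therefore
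\begin{equation}
\theta\,\E\Tr[V_x\Pi\rho_x\Pi]\leq\E\Tr[V_xa_x]\leq\E\Tr[P_x\bar a]+2\xi\theta\leq\frac{4\gamma\theta}m+2\xi\theta\leq6\xi\theta .
\end{equation}
Together with~\eqref{eq:gentle}, this gives $\E\Tr[V_x\rho_x]\leq6\xi+1/10$.

\underline{Step 5: Applying \cref{prop:packing}.} Define
\begin{equation}
h_x\coloneqq\frac{\xi\theta}2\,\Pi\,(I-V_x)\rho_x\,\Pi .
\end{equation}
Then $0\leq h_x\leq a_x$. Also $h_x\leq\Pi P_x\Pi/2$, so that $\sum_xh_x\leq I$. By~\eqref{eq:good}, the rank of $h_x$ is at most $8d^2/K$, while
\begin{equation}
\E\Tr[h_x]\geq\frac{\xi\theta}2\,\E\big(\Tr[\Pi\rho_x]-\Tr[V_x\rho_x]\big)\geq\frac{\xi\theta}4 .
\end{equation}
We use $\Tr[h_x^2]\geq\Tr[h_x]^2K/(8d^2)$, Jensen's inequality, and \cref{prop:packing} to obtain
\begin{equation}
\frac K{8d^3}\left(\frac{\xi^3K}{16\gamma^2}\right)^2\leq\E\big[\nu(h_x)^2\big]\leq6\,m^{-1/3456}.
\end{equation}
Hence $K=O(\gamma^{4/3}d\,m^{-1/10368})$. Since $2c=1/10368$, this proves~\eqref{eq:goal} and completes the proof.

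\end{document}
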